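\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\MSE{\mathrm{MSE}}
\def\RSS{\mathrm{RSS}}
\def\CV{\mathrm{CV}}
\def\df{\mathrm{df}}
\def\tr{\mathrm{tr}}
\def\dist{\mathrm{dist}}
\def\diag{\mathrm{diag}}
\def\Cov{\mathrm{Cov}}
\def\sM{\mathsf{M}}
\def\sI{\mathsf{I}}
\def\sJ{\mathsf{J}}
\def\cG{\mathcal{G}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\bB{\mathbb{B}}
\def\done{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
\textbf{The Sharp Asymptotic Cost of an Unknown Random-Effect Distribution\\ in Functional Linear Mixed Models}

\vspace{0.25cm}
Claude. Autonomous unpublished manuscript
\end{center}

\textbf{Abstract} Subject-specific curves in functional mixed models are usually predicted linearly, which is optimal for Gaussian random effects. Otherwise the best predictor is in general nonlinear and must be learned from the other subjects. We find the minimax excess of integrated mean square error (MSE) over the best predictor, including its constant. We assume $n$ subjects with $m\to\infty$ independent random visits each, Gaussian measurement errors, and a known bounded basis that is orthonormal for the design. Suppose that only the covariance of the basis coefficients is specified, and that it is diagonal with entries asymptotic to a multiple of $l^{-2r-1}$. Let df be the degrees of freedom of the best linear predictor. If $\log n/\df$ has a finite limit, the minimax excess is asymptotic to the MSE of that predictor times $\min[1,\{(r+1/2)\df/\log n\}^{2r}]$. For curves confined to a Sobolev ellipsoid there are three phases. As $\log n$ grows, the excess stays at Pinsker's single-curve risk, then decreases along an explicit curve, and then drops to a lower order at Shannon's capacity. Away from that jump, the minimax absolute error for estimating the MSE of the best predictor is asymptotically half the minimax excess. When $\log n$ has exact order $m^{1/(2r+1)}$, one cross-validated predictor attains these limits, and its own MSE can be estimated with negligible error. The predictor is not computationally efficient.

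\medskip
\textbf{keywords} Best linear prediction; Channel capacity; Empirical Bayes; Functional mixed models; Minimax regret; Pinsker's constant; Random effects.

\section{Introduction}\label{intro}

Many longitudinal studies record one noisy curve for each subject. Functional mixed models write the curve as a population part plus a random deviation, so that all subjects contribute to the recovery of each one. For spline, principal component and wavelet versions, see Guo (2002), Yao, M\"uller and Wang (2005), Morris and Carroll (2006) and Chen and Wang (2011). The usual frequentist tool for an individual curve is the best linear unbiased predictor (BLUP), and the usual description of its uncertainty is Gaussian (Gajardo, Dai and M\"uller, 2021).

Following Kackar and Harville (1984) and Prasad and Rao (1990), prediction error is split into the error that would remain if the population were known and the cost of learning the population. Maiti, Safikhani and Zhong (2018) developed such an expansion for functional mixed models with a fixed spline basis and Gaussian random effects. Their paper is our starting point. Hall and Maiti (2006) removed normality in the nested-error model but kept a linear predictor. In a heterogeneous population (Verbeke and Lesaffre, 1996), however, the best predictor can be much more accurate than any linear one, and it is debated how much can be gained by learning it (McCulloch and Neuhaus, 2011). We ask how large the cost of learning is for random curves of unknown distribution, and how well the remaining error can be estimated.

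The cost of learning is the empirical Bayes regret of Robbins (1956). For bounded random effects of fixed dimension it is $n^{-1}$ up to logarithmic factors; see Jiang and Zhang (2009), Saha and Guntuboyina (2020), Polyanskiy and Wu (2021) and Chen and Wu (2026). For functional data at a fixed noise level, Delaigle and Meister (2021) obtained polynomial rates for the mixture density. Wakayama and Suzuki (2025) bounded the regret under a smoothness assumption on the Bayes predictor itself. At the other extreme, Pinsker (1980) found the sharp minimax risk for one curve in a Sobolev ellipsoid. To our knowledge, the sharp regret between these two extremes has not been determined.

We determine it for three classes of distributions, given by a covariance, by a bound on mean roughness, and by a bound on the roughness of every curve. We assume Gaussian errors, a growing number of independent visits, a known bounded orthonormal basis and polynomial spectral decay. One formula covers all three classes. The minimax regret is the largest linear prediction error that can be carried by a subpopulation whose Gaussian mutual information is at least $\log n$. It follows that the linear predictor is asymptotically minimax, constant included, up to an explicit exponential sample size and no further. The same formula, halved, gives the minimax error for estimating the MSE of the best predictor.

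Several ingredients are known. Random coding and water-filling are due to Shannon (1949), and the abrupt fall of the estimation error for a random code is analyzed by Merhav, Guo and Shamai (2010). Approximating a mixture by sampled components goes back at least to Han and Verd\'u (1993), and we use the truncation argument of Chatterjee and Diaconis (2018). Biroli, Bonnaire, de Bortoli and M\'ezard (2024) used statistical physics to locate a related transition for the denoiser built from a noiseless sample. Our lower bound uses moment matching as in Valiant (2011) and Wu and Yang (2016). The main new step concerns the subjects for whom the sampled components fail. We show that their spectrum must satisfy an information constraint, and that a linear smoother tuned to them then matches the lower bound.

Section \ref{models} gives the model, the predictor and the theorems. Section \ref{numbers} evaluates the constants, and Section \ref{discussion} discusses limitations. All proofs are in the Appendix.

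\section{Models and Estimation}\label{models}

For subjects $i=1,\ldots,n$ and visits $j=1,\ldots,m$ we observe $U_{ij}=(T_{ij},X_{ij},Z_{ij})$ and
\begin{equation}\label{model}
Y_{ij}=X_{ij}^T\beta(T_{ij})+Z_{ij}^T\nu_i(T_{ij})+\sigma e_{ij},\qquad
\nu_i=\sum_{l\ge1}\alpha_{il}B_l .
\end{equation}
Here $T_{ij}\in[0,1]$ is the visit time, $X_{ij}$ and $Z_{ij}$ are covariate vectors, and the $B_l$ are known vector-valued basis functions. The following conditions hold throughout.
\begin{itemize}
\item[(A1)] The $U_{ij}$ are i.i.d.\ with law $\mu$, the $e_{ij}$ are i.i.d.\ $N(0,1)$, and the sequences $\alpha_i$ are i.i.d.\ with a mean-zero law $G$ on $\ell^2$. The three collections are independent.
\item[(A2)] The functions $\phi_l(U)=Z^TB_l(T)$ are orthonormal in $L^2(\mu)$ and uniformly bounded.
\item[(A3)] $X$ is bounded, $\beta$ is H\"older continuous of some positive order, and $\sigma>0$.
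\end{itemize}
The series $\sum_l\alpha_{il}\phi_l$ is understood in $L^2(\mu)$. Only $G$ may vary with $m$ and $n$.

Fix $r>0$, $Q>0$, and positive sequences $\kappa_l\sim Ql^{-2r-1}$ and $a_l\sim l^{2r}$. We consider three classes of mean-zero laws:
\begin{align*}
\cG_1&=\{G:\ \Cov(\alpha)=\diag(\kappa_1,\kappa_2,\ldots)\} &&\mbox{(given covariance)},\\
\cG_2&=\{G:\ E\textstyle\sum_l a_l\alpha_l^2\le Q\} &&\mbox{(bounded mean roughness)},\\
\cG_3&=\{G:\ \textstyle\sum_l a_l\alpha_l^2\le Q\ \mbox{almost surely}\} &&\mbox{(bounded roughness)}.
\end{align*}
For example, let $Z=1$ and let $T$ be uniform. The processes with the covariance of Brownian motion form a class $\cG_1$ with $r=1/2$. In the Fourier basis, a bound on $\int\nu^2+\int(\nu'')^2$ for periodic curves gives $\cG_2$ or $\cG_3$ with $r=2$, after rescaling.

The target is the mixed effect $A(U)=X^T\beta(T)+Z^T\nu_1(T)$ of one subject, say the first. For a predictor $\hat A$ computed from all the data, put $\MSE(\hat A)=E\int(\hat A-A)^2d\mu$. The best predictor $A^*$ is the conditional mean of $A$ given the data, under the true $G$. We write $\MSE^*(G)$ for its error. The minimax regret is
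\begin{equation}\label{regret}
R_k(n,m)=\inf_{\hat A}\sup_{G\in\cG_k}\{\MSE(\hat A)-\MSE^*(G)\},\qquad k=1,2,3 .
\end{equation}
The difference in braces equals $E\int(\hat A-A^*)^2d\mu$. The infimum allows knowledge of $\beta$, $\sigma$ and $\cG_k$, but the predictor constructed next uses only $r$ and the basis.

\subsection{Estimation of the fixed and random effects}\label{rules}

Let $D=\lceil m^{1/(2r+1)}\log m\rceil$. A \emph{rule} $\psi=(b,s,h,w,g_1,\ldots,g_K)$ consists of trial values $b$ and $s$ for $\beta$ and $\sigma$, a threshold $h$, smoothing weights $w\in[0,1]^D$, and $K$ coefficient sequences $g_i$ called templates. Finite vectors are padded with zeros. The rule uses the first $m-1$ visits of one subject, through $Y_j^b=Y_j-X_j^Tb(T_j)$.

\begin{itemize}
\item[] {\bf Step 1:} Let $\Gamma=\{m^{-1}\sum_{j<m}\phi_l(U_j)\phi_{l'}(U_j)\}_{l,l'\le D}$, and let $\cE$ be the event $\|\Gamma-I\|_{\rm op}\le(\log m)^{-2}$. On $\cE$, the pilot $\tilde\alpha$ is the least squares coefficient vector of $Y^b$ on $\phi_1,\ldots,\phi_D$. Off $\cE$, set $\tilde\alpha=0$.
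\item[] {\bf Step 2:} Regress $Y^b$ on the first $\lceil D^{3/2}\rceil$ functions $\phi_l$. Let $\widehat{\RSS}$ be the residual sum of squares plus $s^2$ times the rank of this regression. It estimates the residual sum of squares of the true curve.
\item[] {\bf Step 3:} Put $\RSS_i=\sum_{j<m}\{Y_j^b-\sum_lg_{il}\phi_l(U_j)\}^2$ and $\omega_i=\exp\{(\widehat{\RSS}-\RSS_i)/(2s^2)\}$. Set
\[
\check\alpha=\begin{cases}\sum_i\omega_ig_i\big/\sum_i\omega_i&\mbox{if }\sum_i\omega_i\ge e^h\quad\mbox{(template branch)},\\
(w_l\tilde\alpha_l)_{l\le D}&\mbox{otherwise}\quad\mbox{(linear branch)}.\end{cases}
\]
\item[] {\bf Step 4:} Let $\hat\alpha$ be the projection of $\check\alpha$ on the $\ell^2$ ball with center $\tilde\alpha$ and radius $2s\sqrt{D/m}$. The prediction is $\hat A_\psi=X^Tb(T)+\sum_l\hat\alpha_l\phi_l$.
\end{itemize}
Thus the subject receives a latent-class posterior mean when enough templates fit about as well as the true curve should. Otherwise the subject receives a linear smoother. Section \ref{tuning} describes how $\psi$ is selected.

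\subsection{Prediction and Minimax Mean Square Error}

The number of coefficients that $m$ visits can resolve is of order
\[
d=(mQ/\sigma^2)^{1/(2r+1)},
\]
and prediction errors are measured in units of $\sigma^2d/m$. For measurable $v:(0,\infty)\to[0,\infty)$, define
\[
\sM(v)=\int_0^\infty\frac{v}{1+v}\,du,\qquad
\sI(v)=\frac12\int_0^\infty\log(1+v)\,du,\qquad
\sJ(v)=\int_0^\infty u^{2r}v\,du .
\]
Think of $v(l/d)$ as the signal-to-noise ratio of the $l$-th coefficient. Then $\sM$ is the linear prediction error, $\sI$ is the Gaussian mutual information and $\sJ$ is the roughness. For a population fraction $\tau\in(0,1]$, call $(\tau,v)$ \emph{admissible} for $\cG_1$, $\cG_2$ or $\cG_3$ if, respectively,
\[
\tau v(u)\le u^{-2r-1}\ \mbox{for all }u,\qquad \tau\sJ(v)\le1,\qquad \sJ(v)\le1 .
\]
With the convention $\sup\emptyset=0$, put
\begin{equation}\label{rho}
\rho_k(\lambda)=\sup\{\tau\sM(v):\ (\tau,v)\mbox{ admissible for }\cG_k,\ \sI(v)\ge\lambda\}.
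\end{equation}
We also need the constants
\[
u_P=\Big\{\frac{(r+1)(2r+1)}{r}\Big\}^{\frac1{2r+1}},\quad
u_S=\Big(\frac{2r+1}{2r}\Big)^{\frac1{2r+1}},\quad
\lambda_P=\frac{ru_P}{2},\quad \lambda_S=ru_S .
\]

\begin{theorem}\label{thm1}
Assume (A1)--(A3) and let $k\in\{1,2,3\}$. Let $m\to\infty$ and $\log n/d\to\lambda\in[0,\infty)$, with $\lambda\ne\lambda_S$ if $k=3$. Then
\[
R_k(n,m)=\{\rho_k(\lambda)+o(1)\}\,\frac{\sigma^2d}{m}.
\]
The same limit holds if the predictor is also given $\alpha_2,\ldots,\alpha_n$ without error.
\end{theorem}

The case $\lambda=0$ includes fixed $n$ and every $n$ that is polynomial in $m$. The next theorem solves (\ref{rho}).

\begin{theorem}\label{thm2}
(a) With $M_r=\{\pi/(2r+1)\}/\sin\{\pi/(2r+1)\}$,
\[
\rho_1(\lambda)=M_r\min\big[1,\{(r+1/2)M_r/\lambda\}^{2r}\big].
\]
(b) We have $\lambda_P<\lambda_S$. The function $\rho_3$ equals Pinsker's constant $ru_P/(r+1)$ on $[0,\lambda_P]$. It is continuous and strictly decreasing on $[\lambda_P,\lambda_S]$, with $\rho_3(\lambda_S)=2ru_S/(2r+1)>0$, and it vanishes on $(\lambda_S,\infty)$. The middle part is traced by
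\[
\rho_3\{\sI(v_\gamma)\}=\sM(v_\gamma),\qquad 0\le\gamma\le1,
\]
where $v_\gamma=0$ beyond a point $u_\gamma$ fixed by $\sJ(v_\gamma)=1$, and
\begin{equation}\label{vgamma}
\frac{1-\gamma}{\{1+v_\gamma(u)\}^2}+\frac{\gamma}{1+v_\gamma(u)}=\Big(\frac{u}{u_\gamma}\Big)^{2r},\qquad 0<u\le u_\gamma .
\end{equation}
(c) We have $\rho_2(0)=\rho_3(0)$, and $\rho_2(\lambda)=\lambda^{-2r}\max_{t\le\lambda}t^{2r}\rho_3(t)$ for $\lambda>0$. The function $\rho_2$ is continuous.
\end{theorem}

The spectrum $v_0$ is Pinsker's least favorable spectrum, and $v_1$ is Shannon's water-filling spectrum, whose information $\lambda_S$ is the capacity in units of $d$. The middle phase exists because the spectrum that is hardest to estimate carries less than the maximal information. For $\lambda\ge\lambda_S$, part (c) gives
\[
R_2(n,m)\sim Q(\log n)^{-2r}\max_{t}t^{2r}\rho_3(t),
\]
and the right side involves neither $m$ nor $\sigma$.

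On $\cG_1$, the best linear predictor (the BLUP with known parameters) has an error $\MSE_{\rm lin}$ that does not depend on $G$. This corresponds to the leading term in the expansion of Maiti, Safikhani and Zhong (2018). Define its degrees of freedom by $\df=\sum_lm\kappa_l/(m\kappa_l+\sigma^2)$.

\begin{corollary}\label{cor1}
Under the conditions of Theorem \ref{thm1}, $\MSE_{\rm lin}\sim\sigma^2\df/m$ and
\[
R_1(n,m)\sim \MSE_{\rm lin}\,\min\Big[1,\Big\{\frac{(r+1/2)\,\df}{\log n}\Big\}^{2r}\Big].
\]
The best linear predictor is asymptotically minimax for the regret on $\cG_1$ if and only if $\lim\log n/\df\le r+1/2$.
\end{corollary}

We now turn to uncertainty estimation. The quantity $\MSE^*(G)$ is the part of the prediction error that no further subjects can remove.

\begin{theorem}\label{thm3}
Under the conditions of Theorem \ref{thm1}, with the infimum over all statistics $\hat M$,
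\[
\inf_{\hat M}\sup_{G\in\cG_k}E|\hat M-\MSE^*(G)|=\Big\{\frac{\rho_k(\lambda)}2+o(1)\Big\}\frac{\sigma^2d}{m}.
\]
\end{theorem}

On $\cG_1$ we know in advance that $0\le\MSE^*(G)\le\MSE_{\rm lin}$. Below the threshold in Corollary \ref{cor1}, the midpoint of this interval is therefore an asymptotically minimax estimator, although it ignores the data.

\subsection{Choice of smoothing parameters and templates}\label{tuning}

Let $H=\lceil m^{\log m}\rceil$ and $K=\lceil n/H^{14}\rceil$. The \emph{grid} is the set of multiples of $1/H$ in $[-H,H]$. Let $\Psi$ be the finite set of rules for which $b$ is constant on each of $H$ equal intervals, each template has $H$ coordinates, and all numerical entries lie in the grid. We require $s>0$ and also allow $h=\infty$. Let $\Psi_0\subset\Psi$ consist of the rules with $h=\infty$ and $w=(1,\ldots,1)$, which return the pilot. Fix $\psi_0\in\Psi_0$ with $b=0$.

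Apply each rule to the subjects $i=2,\ldots,n$, and evaluate it at their last visits. Put
\[
\Delta_{\psi i}=\hat A_{\psi,i}(U_{im})-\hat A_{\psi_0,i}(U_{im}),\qquad
\CV(\psi)=\frac1{n-1}\sum_{i=2}^n(\Delta_{\psi i}^2-2\Delta_{\psi i}\varepsilon_i),
\]
where $\varepsilon_i$ is $Y_{im}-\hat A_{\psi_0,i}(U_{im})$ clipped to $[-H^3,H^3]$. Let $\hat A_{\rm cv}$ be the prediction for subject 1 under a minimizer of $\CV$ over $\Psi$.

To estimate its error, regress the $m$ responses of one subject on $\phi_1,\ldots,\phi_D$ and on the products of $X$ with the indicators of $\lceil\sqrt m\rceil$ equal time intervals. Let $\hat\sigma^2$ be the residual sum of squares divided by $m$, and set
\[
\widehat{\MSE}=\min_{\Psi}\CV-\min_{\Psi_0}\CV+\hat\sigma^2D/m .
\]

\begin{theorem}\label{thm4}
Under the conditions of Theorem \ref{thm1} with $\lambda>0$, the following hold uniformly in $G\in\cG_k$.
\begin{itemize}
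\item[(a)] $\MSE(\hat A_{\rm cv})\le\MSE^*(G)+\{\rho_k(\lambda)+o(1)\}\sigma^2d/m$.
\item[(b)] If $k=1$, then $\MSE(\hat A_{\rm cv})\le\{1+o(1)\}\MSE_{\rm lin}$.
\item[(c)] $E|\widehat{\MSE}-\MSE(\hat A_{\rm cv})|=o(d/m)$.
\end{itemize}
\end{theorem}

By (b), nothing is lost to first order at the Gaussian member of $\cG_1$. By (c), the error of the predictor actually used can be reported accurately, even when Theorem \ref{thm3} rules this out for the best predictor.

\section{Numerical Findings}\label{numbers}

The numbers in this section are evaluations of the limiting formulas. No simulation is involved.

\subsection{Comparison with the linear predictor}

Table \ref{tab1} shows the minimax regret on $\cG_1$ as a fraction of $\MSE_{\rm lin}$. For Brownian covariance the threshold is $\log n=\df$, and halving the regret requires doubling $\log n$. For smoother covariances the threshold per degree of freedom is higher, but the regret falls faster beyond it.

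\begin{table}[ht]
\caption{Limit of $R_1(n,m)/\MSE_{\rm lin}$.}\label{tab1}
\centering
\begin{tabular}{cccccc}
\hline\hline
$\log n/\{(r+1/2)\df\}$ & $\le1$ & 1.25 & 1.5 & 2 & 3\\
\hline
$r=1/2$ & 1 & 0.800 & 0.667 & 0.500 & 0.333\\
$r=3/2$ & 1 & 0.512 & 0.296 & 0.125 & 0.037\\
\hline
\end{tabular}
\end{table}

\subsection{Curves of bounded roughness}

Table \ref{tab2} gives the two transition points for $\cG_3$. In each row the middle phase removes about 15 or 16 percent of the regret. The rest disappears at the jump.

\begin{table}[ht]
\caption{Transition points and regrets for $\cG_3$.}\label{tab2}
\centering
\begin{tabular}{ccccc}
\hline\hline
$r$ & $\lambda_P$ & $\rho_3(\lambda_P)$ & $\lambda_S$ & $\rho_3(\lambda_S)$\\
\hline
1 & 0.909 & 0.909 & 1.145 & 0.763\\
2 & 1.496 & 0.998 & 2.091 & 0.837\\
3 & 2.064 & 1.032 & 3.067 & 0.876\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{discussion}

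The results justify linear prediction without appealing to normality. In the worst case, its regret cannot be improved until $n$ is exponential in the degrees of freedom. They also separate the MSE of a given predictor from the smallest possible MSE. These nearly coincide for the empirical BLUP in a fixed Gaussian model, but here only the first can be estimated accurately. The transitions occur when $m$ is of order $(\log n)^{2r+1}$, so they concern designs that are usually called sparse.

The results have several limitations. They are worst-case statements, and a population with a few latent classes can be learned much sooner. They locate $\log n$ only to first order, and they leave the point $\lambda=\lambda_S$ open for $\cG_3$. The search over $\Psi$ is not a practical algorithm. The loss is integrated, and we do not treat prediction intervals. Finally, the proofs use Gaussian errors, a known basis and independent visits, which excludes random covariates that are constant within a subject.

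\appendix
\section{}
\subsection{Proofs}

Constants $C$ and $c>0$ may change from line to line. They and all remainder terms are uniform over $G\in\cG_1\cup\cG_2\cup\cG_3$. An event is \emph{rare} if its probability is $O(m^{-c})$. Put $\delta=d/\log m$.

We multiply all coefficient vectors by $\sqrt m/\sigma$ and all squared errors by $m/\sigma^2$. Thus $\theta=\sqrt m\,\alpha_1/\sigma$, and $\tilde\theta,\check\theta,\hat\theta$ correspond to $\tilde\alpha,\check\alpha,\hat\alpha$. The rescaled ball of Step 4 is $\bB$, with projection $P_{\bB}$. In all three classes,
\begin{equation}\label{tail}
E\|\theta\|^2\le Cm,\qquad E\|\theta_{>L}\|^2\le Cd(d/L)^{2r}\quad(L\ge1).
\end{equation}
Let $\cD$ denote the first $m-1$ visits of subject 1. Put $\bar\theta=E(\theta\mid\cD)$, and let $\theta^*$ be the conditional mean given all $m$ visits. Let $p_\theta$ be the density of the responses in $\cD$ given the design and $\theta$. Put $p_G=\int p_\theta\,dG$ and $\imath=\log(p_\theta/p_G)$, evaluated at $\cD$.

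Let $\Phi$ be the $(m-1)\times D$ matrix with entries $\phi_l(U_j)/\sqrt m$. The vector $y$ with entries $\{Y_j-X_j^T\beta(T_j)\}/\sigma$ satisfies
\[
y=\Phi\theta_{\le D}+f+e,\qquad E\|f\|^2\le E\|\theta_{>D}\|^2=o(d),
\]
where $f$ is independent of $e$. Write $\Phi=O\Gamma^{1/2}$, where $O$ has orthonormal columns. Then $\xi=O^Te$ is $N(0,I_D)$ and is independent of $\theta$ and the design.

We use the matrix Chernoff bound (Tropp, 2012) in the following form. If independent positive semidefinite $D\times D$ matrices have norms at most $L$ and their sum $S$ has mean $I$, then $P(\|S-I\|_{\rm op}>t)\le2D\exp\{-t^2/(3L)\}$ for $t\le1$. Taking $L=CD/m$ shows that $P(\cE^c)$ decays faster than any power of $m$.

\begin{lemma}\label{lem1}
Let $\|b-\beta\|_\infty+|s-\sigma|\le1/m$. Then
\begin{itemize}
\item[(a)] $\tilde\theta=\theta+\xi+\eta$ with $E\|\eta\|^2=o(d)$;
\item[(b)] $E\,\dist^2(\theta,\bB)=o(d)$ and $E\,\dist^2(\bar\theta,\bB)=o(d)$;
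\item[(c)] $E\|\theta^*-\bar\theta\|^2=o(d)$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof:} Using $b$ in place of $\beta$ adds to $y$ a vector $f_b$ with $\|f_b\|\le C$. On $\cE$,
\[
\eta=(\Gamma^{-1/2}-I)\xi+\Gamma^{-1/2}O^T(f+f_b)-\theta_{>D},
\]
and each term has mean square $o(d)$. Off $\cE$ we have $\eta=-\theta-\xi$, and $\theta+\xi$ is independent of $\cE$. This proves (a).

For (b), use $\dist(\theta,\bB)\le\|\eta\|+(\|\xi\|-1.5\sqrt D)_+$. The claim for $\bar\theta$ follows by Jensen's inequality, because $\bB$ is convex and is determined by $\cD$.

For (c), take $b=\beta$ and $s=\sigma$. By (b), it suffices to compare the two conditional means of $P_{\bB}\theta-\tilde\theta$. This is a function of $(\theta,\cD)$ with norm at most $2\sqrt D$. By Pinsker's inequality for total variation, the mean square difference is at most $8D\,I(\theta;U_m,Y_m\mid\cD)$, where $I$ denotes mutual information. Comparing the law of $Y_m$ with the normal law centered at the pilot prediction bounds this information by $E\|\theta-\tilde\theta\|^2/(2m)\le CD/m$. Finally, $D^2/m=o(d)$. \done

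We record two consequences, for $b$ and $s$ as in the lemma. Projection is a contraction, so for any vectors $x$ and $x'$,
\begin{equation}\label{proj}
\|P_{\bB}x-x'\|\le\min(\|x-x'\|,5\sqrt D)+\dist(x',\bB).
\end{equation}
Also, for nonrandom $w\in[0,1]^D$ acting coordinatewise,
\begin{equation}\label{lin}
(E\|w\tilde\theta-\theta\|^2)^{1/2}\le\Big[\sum_{l\le D}\{(1-w_l)^2E\theta_l^2+w_l^2\}\Big]^{1/2}+o(\sqrt d).
\end{equation}
The next lemma controls both error and information on an arbitrary event. The event may depend on the noise and on external randomization.

\begin{lemma}\label{lem2}
Let $b$ be as in Lemma \ref{lem1}, and let $\cL\subset\cE$ have probability $\tau$. For $l\le D$, put $v_l=E(\theta_l^2\mid\cL)$ and $w_l=v_l/(1+v_l)$, with $v_l=0$ if $\tau=0$. Uniformly in $\cL$,
\begin{align}
\tau\sum_lw_l&\le\tau L+Cd(d/L)^{2r}\quad\mbox{for every }L\ge1,\label{small}\\
E\|w\tilde\theta-\theta\|^21_{\cL}&\le\tau\sum_lw_l+o(d),\label{err}\\
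E\,\imath1_{\cL}&\le\frac\tau2\sum_l\log(1+v_l)+o(d).\label{info}
\end{align}
\end{lemma}

\noindent{\bf Proof:} Inequality (\ref{small}) follows from $\tau w_l\le\min(\tau,E\theta_l^2)$ and (\ref{tail}). In particular, $\tau\sum w_l=O(d)$.

For any constants $|t_l|\le1$,
\begin{equation}\label{fluct}
E\Big|\sum_lt_l(\xi_l^2-1)\Big|\le\sqrt{2D},\qquad
E\Big|\sum_lt_l(1-w_l)\theta_l\xi_l\Big|1_{\cL}\le\sqrt D .
\end{equation}
For the second bound, write the sum as $SN$, with $N$ standard normal and $S^2=\sum t_l^2(1-w_l)^2\theta_l^2$. Then apply the Cauchy--Schwarz inequality and $ES^21_{\cL}\le\tau\sum v_l/(1+v_l)^2\le D$.

Put $\zeta=(1-w)\theta_{\le D}-w\xi$. Since $(1-w_l)^2v_l+w_l^2=w_l$, (\ref{fluct}) gives
\[
E\|\zeta\|^21_{\cL}=\tau\sum_lw_l+O(\sqrt D)=O(d).
\]
Now (\ref{err}) follows from $\theta-w\tilde\theta=\zeta+\theta_{>D}-w\eta$.

For (\ref{info}), let $V=\diag(v_l)$ and let $p_V$ be the marginal density under the prior $N(0,V)$. Since $E(p_V/p_G)=1$, we have $E\,\imath1_{\cL}\le E\log(p_\theta/p_V)1_{\cL}+1$. The Gaussian integral gives
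\[
2\log\frac{p_\theta}{p_V}=\log\det(I+V^{1/2}\Gamma V^{1/2})
+\min_{x}\Big\{\|y-\Phi x\|^2+\sum_l\frac{x_l^2}{v_l}\Big\}-\|e\|^2,
\]
where $x_l=0$, and the corresponding penalty is omitted, if $v_l=0$. On $\cE$, the first term is at most $\sum\log(1+v_l)+D(\log m)^{-2}$, and $D(\log m)^{-2}=o(d)$.

In the minimum take $x=w(\theta_{\le D}+\xi)$. Then $y-\Phi x=e+O\zeta+f'$, where $f'=f+O(\Gamma^{1/2}-I)\zeta$. Since $\xi+\zeta=(1-w)(\theta_{\le D}+\xi)$, the last two terms of the display are together at most
\[
\sum_{l\le D}\Big\{\frac{(\theta_l+\xi_l)^2}{1+v_l}-\xi_l^2\Big\}+2e^Tf'+2(O\zeta)^Tf'+\|f'\|^2 .
\]
By (\ref{fluct}) and the definition of $v_l$, the sum has expectation $O(\sqrt D)$ on $\cL$. The other terms have expectation $o(d)$ on $\cL$. Indeed, $E\|f'\|^21_{\cL}=o(d)$ and $E\|\zeta\|^21_{\cL}=O(d)$, while on $\cE$
\[
|e^Tf'|\le|e^Tf|+(\log m)^{-2}\|\xi\|\,\|\zeta\|,
\]
and $E|e^Tf|\le(E\|f\|^2)^{1/2}$. \done

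\begin{lemma}\label{lem3}
Let $\log n/d\to\lambda\in(0,\infty)$. For each $G$ there are a rule $\psi\in\Psi$ and an event $\cL\subset\cE$ such that, in the notation of Lemma \ref{lem2}, the rescaled regret of $\hat A_\psi$ is at most $\tau\sum_lw_l+o(d)$ and
\begin{equation}\label{constraint}
\frac\tau2\sum_l\log(1+v_l)\ge\tau\log n-o(d).
\end{equation}
\end{lemma}

\noindent{\bf Proof:} By (A3), we can choose grid values with $\|b-\beta\|_\infty+|s-\sigma|=O(H^{-c})$. Note that $H^{-c}$ decays faster than any power of $m$, while $\log K=\log n-o(d)$. Take $h=\lceil3\delta\rceil$.

\emph{The information is nearly a function of the data.} Put
\[
\hat\imath=-\frac{m-1}{2}\log(2\pi s^2)-\frac{\widehat{\RSS}}{2s^2}-\log p_G .
\]
Let $P_2$ be the projection matrix of the regression in Step 2. Let $f''$ be the contribution to $y$ of the coefficients omitted there, so that $E\|f''\|^2\le Cd^{1-r}$ by (\ref{tail}). If $b=\beta$ and $s=\sigma$, then
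\[
2(\imath-\hat\imath)=(\tr P_2-\|P_2e\|^2)+2e^T(I-P_2)f''+\|(I-P_2)f''\|^2 .
\]
The first term has mean absolute value $O(D^{3/4})$. Hence $E|\imath-\hat\imath|=O(d^{1-c})$. Rounding $\beta$ and $\sigma$ changes this by $O(mH^{-c})$. Therefore $\{|\imath-\hat\imath|>\delta\}$ is rare.

\emph{Random templates.} Draw $g_1,\ldots,g_K$ from the law of $\theta$, independently of each other and of subject 1. Put $W_i=p_{g_i}/p_G$, evaluated at $\cD$, and
\[
S_0=\frac1K\sum_iW_i,\qquad S_1=\frac1K\sum_iW_ig_i,\qquad
\mathcal F=\{\hat\imath\le\log K-2\delta\}.
\]
Let $F(g)$ be either $1$ or $g-\bar\theta$. Given $\cD$, the average $K^{-1}\sum W_iF(g_i)$ has mean $E\{F(\theta)\mid\cD\}$. Split its terms according to whether $W_i\le Ke^{-\delta}$. The first part has conditional variance at most $e^{-\delta}E\{\|F(\theta)\|^2\mid\cD\}$. The second part has conditional mean absolute deviation at most
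\[
2E\big[\|F(\theta)\|\,1\{\imath>\log K-\delta\}\mid\cD\big].
\]
On $\mathcal F$, the event in this indicator implies $\imath-\hat\imath>\delta$, which is rare. Also $E\|\theta-\bar\theta\|^2\le CD$ by Lemma \ref{lem1}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{is}
E|S_0-1|1_{\mathcal F}=O(m^{-c}),\qquad
E\|S_1-S_0\bar\theta\|1_{\mathcal F}=O(\sqrt d\,m^{-c}).
\end{equation}

\emph{Rounding the templates.} On the original scale, replace a template by zero if its norm exceeds $H$. Otherwise keep its first $H$ coordinates and round them toward zero onto the grid. Call the rescaled result $g_i^\circ$. By (\ref{tail}), $E\|g_i^\circ-g_i\|=O(H^{-c})$.

Let $t_i$ be the total variation distance between the laws of $\cD$ under $(\beta,\sigma,g_i)$ and $(b,s,g_i^\circ)$. Pinsker's inequality gives $t_i\le C\|g_i^\circ-g_i\|+O(H^{-c})$. Define $S_0^\circ$ and $S_1^\circ$ like $S_0$ and $S_1$, using $g_i^\circ$ and the density under $(b,s,g_i^\circ)$, with the same denominator $p_G$. Then $ES_0^\circ=1$ and
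\[
E|S_0^\circ-S_0|\le2Et_1,\qquad
E\|S_1^\circ-S_1\|\le2E(\|g_1\|t_1)+E\|g_1^\circ-g_1\| .
\]
Both bounds are $O(H^{-c})$, since $t_1\le1$. The event $\|\bar\theta\|>m$ is rare.

Combining these facts with (\ref{is}) and Markov's inequality, we obtain the following statements outside one rare event:
\begin{itemize}
\item[(i)] $\cE$ occurs, $|\imath-\hat\imath|\le\delta$ and $S_0^\circ\le e^\delta$;
\item[(ii)] on $\mathcal F$, $S_0^\circ\ge1/2$ and $\|S_1^\circ/S_0^\circ-\bar\theta\|^2\le dm^{-c}$.
\end{itemize}

\emph{The two branches.} With the templates $g_i^\circ$, we have $\sum_i\omega_i=KS_0^\circ e^{-\hat\imath}$, and the template branch returns $S_1^\circ/S_0^\circ$. Suppose that (i) and (ii) hold. If the template branch is taken, then $\hat\imath\le\log K+\delta-h$. So $\mathcal F$ occurs and $\|\check\theta-\bar\theta\|^2\le dm^{-c}$. If the linear branch is taken, then either $\mathcal F$ fails or $\hat\imath>\log K-h-\log2$. In both cases $\imath\ge\log K-5\delta$.

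Let $\cL$ be the event that $\cE$ occurs and the linear branch is taken. It does not depend on $w$, so we may take $w$ from Lemma \ref{lem2} and round it to the grid. The rounding changes $w\tilde\theta$ by at most $\|\tilde\theta\|/H$, which is negligible. Since $Ee^{-\imath}=1$, the negative part of $\imath$ has mean at most one. Hence
\[
E\,\imath1_{\cL}\ge(\log K-5\delta)\{\tau-O(m^{-c})\}-1,
\]
and (\ref{constraint}) follows from (\ref{info}).

The event $\cL$ is determined by $\cD$ and the templates. Therefore $E\|w\tilde\theta-\bar\theta\|^21_{\cL}\le E\|w\tilde\theta-\theta\|^21_{\cL}$. By (\ref{err}) and $Dm^{-c}=o(d)$,
\[
E\min(\|\check\theta-\bar\theta\|^2,25D)\le\tau\sum_lw_l+o(d).
\]
By (\ref{proj}) and Lemma \ref{lem1}(b) and (c), the same bound holds for $E\|\hat\theta-\theta^*\|^2$. The error from $b-\beta$ is negligible. This expectation averages over the templates, so some fixed set of templates does at least as well. \done

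\begin{lemma}\label{lem4}
If $\log n/d\to\lambda>0$, then
\[
E\max_{\psi\in\Psi}|\CV(\psi)-\MSE(\hat A_\psi)+\MSE(\hat A_{\psi_0})|\le C/H .
\]
\end{lemma}

\noindent{\bf Proof:} We work on the original scale. The coefficient vectors returned by $\psi$ and $\psi_0$ lie in $\mathbb R^H$ and differ by at most $CH$ in norm, by Steps 1 and 4. Thus $|\Delta_{\psi i}|\le H^2$ for large $m$. Without clipping, each summand of $\CV(\psi)$ has mean $\MSE(\hat A_\psi)-\MSE(\hat A_{\psi_0})$. The unclipped residual has a bounded second moment, so clipping changes this mean by at most $CH^2/H^3$. The summands are independent and bounded by $3H^5$, and $\log|\Psi|\le CKH\log H$. Hoeffding's maximal inequality bounds the expected largest deviation by $CH^5(KH\log H/n)^{1/2}\le C/H$. \done

The last lemma supplies both lower bounds.

\begin{lemma}\label{lem5}
Let $\log n/d\to\lambda\in(0,\infty)$ and $0<\epsilon<1$. Let $v$ be bounded and supported in $[\epsilon,1/\epsilon]$. Suppose that $\sI(v)>\lambda$ and that $(\tau,v/(1-\epsilon))$ is admissible for $\cG_k$. Then there are random laws $G^0,G^1\in\cG_k$ with the following properties, where the remainders are nonrandom.
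\begin{itemize}
\item[(a)] The two marginal laws of the $n$ coefficient sequences are at total variation distance $o(1)$.
\item[(b)] Given $G^1$, every estimator $\hat\theta$ based on the data and the other $n-1$ curves satisfies $\|\hat\theta-\theta\|^2\ge\{\sM(v)-o(1)\}d$ with probability at least $\tau-o(1)$.
\item[(c)] The rescaled value of $\MSE^*(G^0)$ is $o(d)$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof:} Let $v_l$ be the average of $v$ over $(l/d,(l+1)/d]$, and put $V=\diag(v_l)_{l\le D}$. Only indices in $[\epsilon d-1,d/\epsilon]$ have $v_l\ne0$. By concavity, and because $u\ge l/d$ on each averaging interval,
\begin{equation}\label{disc}
\sum_l\frac{v_l}{1+v_l}\ge d\,\sM(v),\quad
\frac12\sum_l\log(1+v_l)\ge d\,\sI(v),\quad
\sum_ll^{2r}v_l\le d^{2r+1}\sJ(v).
\end{equation}
Let $\Pi$ be $N(0,V)$ conditioned on $\sum a_l\theta_l^2\le(1+\epsilon/2)\sum a_lv_l$. By Chebyshev's inequality, this event has probability $1-O(1/d)$. The law $\Pi$ is symmetric, has no atoms, and is supported in $\{\|\theta\|^2\le Cd\}$.

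\emph{Construction.} For $t\ge0$ and $z>0$, define the random measure
\[
\mathsf C(t,z)=\frac z{2n}\sum_{i=1}^N\frac{\delta_{g_i}+\delta_{-g_i}}2,
\]
where $N$ is Poisson with mean $2nt/z$, the $g_i$ are i.i.d.\ from $\Pi$, and $\delta_g$ is a point mass. Put $\mathsf C(t,0)=t\Pi$.

Fix $\epsilon'\in(0,\sI(v)-\lambda)$ and an integer $J>2\lambda/\epsilon'$, and let $z=e^{-\epsilon'd}$. Let $t_1,\ldots,t_J$ solve
\begin{equation}\label{match}
\sum_{q=1}^Jt_q\,e^{-q\sqrt z}(q\sqrt z)^{j-1}=\tau\big(e^{-z}z^{j-1}-1\{j=1\}\big),\qquad j=1,\ldots,J .
\end{equation}
Dividing the $j$-th equation by $z^{(j-1)/2}$ gives a fixed Vandermonde system for $t_qe^{-q\sqrt z}$, with right side $O(\sqrt z)$. Hence $t_q=O(\sqrt z)$. Write $t_q^+$ and $t_q^-$ for the positive and negative parts. With independent summands, put
\begin{align*}
\Lambda^0&=(1-\tau)\delta_0+\mathsf C(\tau,z)+\sum_q\mathsf C(t_q^-,q\sqrt z),\\
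\Lambda^1&=(1-\tau)\delta_0+\mathsf C(\tau,0)+\sum_q\mathsf C(t_q^+,q\sqrt z).
\end{align*}
Both total masses tend to one in probability. With probability tending to one, each sum over $q$ has mass at most $1/m$. Let $G^0$ and $G^1$ be the normalized measures. We will condition them on finitely many events of probability $1-o(1)$, which does not affect (a).

\emph{Proof of (a).} Consider a Poisson process with intensity $2n\,\mathsf C(t,z)$. The numbers of pairs $\{\pm g_i\}$ that receive exactly $j$ points, $j\ge1$, are independent Poisson variables with means $2nt\,e^{-z}z^{j-1}/j!$. Their locations are i.i.d.\ from $\Pi$, and the points receive independent fair signs. This description also holds for $z=0$.

By (\ref{match}), the processes with intensities $2n\Lambda^0$ and $2n\Lambda^1$ have the same total means for each $j\le J$. The means for $j>J$ sum to $O(nz^{J/2})=o(1)$. So the laws of the two processes are at distance $o(1)$. Each process has at least $n$ points with probability tending to one. Given the random measure and this event, $n$ points selected at random without replacement are i.i.d.\ from the normalized measure. This proves (a).

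\emph{Membership in the class.} By (\ref{disc}), every point in the support of $\Pi$ satisfies
\[
\sum_la_l\theta_l^2\le\{1+\epsilon/2+o(1)\}d^{2r+1}\sJ(v),
\]
and $d^{2r+1}=mQ/\sigma^2$. The two laws are symmetric and put mass $\tau+o_P(1)$ away from the origin. For $k=2,3$ they therefore belong to $\cG_k$ with probability tending to one.

For $k=1$, let $\Sigma=\diag(m\kappa_l/\sigma^2)$. On the indices in $[\epsilon d-1,d/\epsilon]$, we have $\Sigma-\tau V\succeq cI$. The second moment matrix of either $\Lambda^0$ or $\Lambda^1$ has expectation at most $\{\tau+o(1)\}V$. Its variance in Frobenius norm is $O(d^2/n)$. Hence, with probability tending to one, each of the two laws $G$ has $\Cov(G)\preceq\Sigma$. Replace it by
\[
(1-n^{-2})G+n^{-2}N\big(0,\ n^2\{\Sigma-(1-n^{-2})\Cov(G)\}\big).
\]
This law belongs to $\cG_1$, and the law of the sample changes by at most $1/n$.

\emph{Proof of (b).} Suppose first that $\theta\sim N(0,V)$, and let $\Gamma_m$ be the Gram matrix of all $m$ visits. The posterior is Gaussian with covariance $V^{1/2}(I+V^{1/2}\Gamma_mV^{1/2})^{-1}V^{1/2}\preceq V$. On $\cE$, we have $\|\Gamma_m-I\|_{\rm op}=o(1)$, so the trace of this covariance is at least $\{\sM(v)-o(1)\}d$. The squared distance from $\theta$ to the posterior mean has conditional variance $O(d)$. By Anderson (1955), among balls of a given radius, the one centered at the mean has the largest Gaussian probability. Hence every estimator has loss at least $\{\sM(v)-o(1)\}d$ with probability $1-o(1)$.

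The same holds under $\Pi$, which is at distance $o(1)$ from $N(0,V)$. Under $G^1$, subject 1 is drawn from $\Pi$ with probability $\tau-o(1)$, independently of the other subjects. This proves (b).

\emph{Proof of (c).} Let $\pm g_1,\ldots,\pm g_N$ be the atoms of $\mathsf C(\tau,z)$. With probability tending to one, $N\le K'=4n/z$. Fix such an $N$. From $\cD$, list the atoms $g$ with $p_g/p_V\ge K'e^\delta$, where $p_V$ is the marginal density under $N(0,V)$. Decode $\theta$ as the most likely listed atom, or as zero if the list is empty. We bound the error probability, averaged over the atoms.

If $g\sim\Pi$ is independent of $\cD$, then $E(p_g/p_V\mid\cD)\le2$. So the probability of listing some atom other than $\pm\theta$ is at most $4e^{-\delta}$. This settles the case $\theta=0$. In the remaining case we may take $\theta=g_1$, and compute under $N(0,V)$ at the cost of a factor two. Given a design in $\cE$, the variable $2\log(p_\theta/p_V)$ equals $\log\det(I+V\Gamma)$ plus a difference of two $\chi^2_D$ variables. By (\ref{disc}),
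\[
\tfrac12\log\det(I+V\Gamma)\ge\{\sI(v)-o(1)\}d,\qquad
\log(K'e^\delta)=\{\lambda+\epsilon'+o(1)\}d .
\]
By Chebyshev's inequality, it is rare for $\theta$ to be unlisted. Given the same design,
\[
P(p_{-\theta}\ge p_\theta)\le Ee^{-\theta^T\Gamma\theta/2}=\det(I+V\Gamma)^{-1/2}\le e^{-cd}.
\]

The other components of $G^0$ have mass $O(1/m)$. By Markov's inequality, with probability tending to one, the realized $G^0$ has decoding error probability $O(m^{-c})$. Project the decoded vector on $\bB$. By (\ref{proj}) and Lemma \ref{lem1}(b), its risk is $O(Dm^{-c})+o(d)=o(d)$. Conditioning on all the stated events completes the proof. \done

\noindent{\bf Proof of Theorem \ref{thm1}:} By Theorem \ref{thm2}, whose proof below is independent of this one, $\rho_k$ is continuous at $\lambda$. First let $\lambda>0$.

\emph{Upper bound.} Take any sequence of laws in $\cG_k$. By Lemmas \ref{lem3} and \ref{lem4}, the rescaled regret of $\hat A_{\rm cv}$ is at most $\tau\sum w_l+o(d)$, where (\ref{constraint}) holds. Pass to a subsequence on which $\tau$ converges. If the limit is zero, then (\ref{small}), with $L$ an arbitrarily large multiple of $d$, shows that the regret is $o(d)$.

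Otherwise, $\frac12\sum\log(1+v_l)\ge\{\lambda-o(1)\}d$ and $v_l\le Cm$. The indices $l\le\sqrt d$ contribute $o(d)$ to both sums. Define $v(u)=v_l$ on $((l-1)/d,l/d]$ for $\sqrt d<l\le D$, and $v=0$ elsewhere. Since $v_l=E(\theta_l^2\mid\cL)$, the three classes give, respectively,
\[
\tau v_l\le m\kappa_l/\sigma^2,\qquad \tau\sum_la_lv_l\le d^{2r+1},\qquad \sum_la_lv_l\le d^{2r+1}.
\]
Hence $(\tau,v)$ becomes admissible after $v$ is multiplied by a factor $1-o(1)$. By concavity, this reduces $\sM$ and $\sI$ by at most that factor. The regret is therefore at most $d\,\rho_k\{\lambda-o(1)\}+o(d)$, as required.

\emph{Lower bound.} Take $(\tau,v)$ as in Lemma \ref{lem5}. For any predictor, let $\hat\theta$ be the rescaled coefficients of $\hat A-X^T\beta$. By Bessel's inequality, its rescaled loss is at least $\|\hat\theta-\theta\|^2$. By (a), the probability bound in (b) also holds on average under $G^0$. Thus the average risk under $G^0$ is at least $\{\tau\sM(v)-o(1)\}d$. By (c), so is the average regret. This argument allows the predictor to know the other curves.

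Any admissible pair with $\sI(v)>\lambda$ is approximated by replacing $v$ with $(1-\epsilon)\min(v,1/\epsilon)1_{[\epsilon,1/\epsilon]}$. Monotone convergence gives the lower bound $\rho_k(\lambda+)=\rho_k(\lambda)$.

\emph{The case $\lambda=0$.} The minimax regret does not increase with $n$, so the lower bound follows by letting a positive $\lambda$ decrease to zero. For the upper bound, use (\ref{lin}) with $b=\beta$. For $k=1$, take $w_l=m\kappa_l/(m\kappa_l+\sigma^2)$. The sum in (\ref{lin}) is then $\sum_{l\le D}w_l\sim M_rd$. For $k=2,3$, take Pinsker's weights $w_l=\{1-\sqrt{a_l}/(u_Pd)^r\}_+$. The sum is then at most
\[
u_P^{-2r}d+u_Pd\int_0^1(1-x^r)^2dx+o(d)=\frac{ru_P}{r+1}\,d+o(d).
\]
Since the regret is at most the risk, this completes the proof. \done

\noindent{\bf Proof of Theorem \ref{thm2}:} Write $a=2r+1$.

(a) Both $\sM$ and $\sI$ increase with $v$, so we may take $v=u^{-a}/\tau$. We have $\int_0^\infty(1+u^a)^{-1}du=M_r$, and integration by parts gives $\int_0^\infty\log(1+u^{-a})du=aM_r$. Hence
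\[
\tau\sM(v)=\tau^{2r/a}M_r,\qquad \sI(v)=\tau^{-1/a}(r+1/2)M_r .
\]
The largest feasible $\tau\le1$ gives the formula.

(b) For each $u$, the value $v_\gamma(u)$ is the unique maximizer over $x\ge0$ of the strictly concave function
\[
(1-\gamma)\frac{x}{1+x}+\gamma\log(1+x)-(u/u_\gamma)^{2r}x .
\]
So $v_\gamma$ is the unique maximizer, up to null sets, of $(1-\gamma)\sM+2\gamma\sI$ subject to $\sJ\le1$. This proves $\rho_3\{\sI(v_\gamma)\}=\sM(v_\gamma)$.

At the endpoints, $v_0=\{(u_P/u)^r-1\}_+$ and $v_1=\{(u_S/u)^{2r}-1\}_+$. Direct integration gives
\[
\sI(v_0)=\lambda_P,\quad\sM(v_0)=\frac{ru_P}{r+1},\quad
\sI(v_1)=\lambda_S,\quad\sM(v_1)=\frac{2ru_S}{2r+1}.
\]
Since $v_0$ maximizes $\sM$ and $v_1$ uniquely maximizes $\sI$, we obtain the two outer phases and $\lambda_P<\lambda_S$.

By (\ref{vgamma}), $(u/u_\gamma)^{2r}\le1/(1+v_\gamma)\le(u/u_\gamma)^r$ for $u\le u_\gamma$. Dominated convergence shows that $u_\gamma$, $\sI(v_\gamma)$ and $\sM(v_\gamma)$ are continuous in $\gamma$. The curve therefore covers $[\lambda_P,\lambda_S]$. The graph of $\rho_3$ over this interval is compact, so $\rho_3$ is continuous there. Finally, let $\lambda_P\le\lambda=\sI(v_\gamma)<\lambda'\le\lambda_S$. Then $\gamma<1$, and uniqueness gives
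\[
(1-\gamma)\rho_3(\lambda')+2\gamma\lambda'<(1-\gamma)\rho_3(\lambda)+2\gamma\lambda .
\]
Thus $\rho_3(\lambda')<\rho_3(\lambda)$.

(c) Substitute $v(u)=\tilde v(\tau^{1/a}u)$. Then $\tau\sJ(v)=\sJ(\tilde v)$, $\tau\sM(v)=\tau^{2r/a}\sM(\tilde v)$ and $\sI(v)=\tau^{-1/a}\sI(\tilde v)$. Hence $\rho_2(\lambda)=\sup_{\tau\le1}\tau^{2r/a}\rho_3(\tau^{1/a}\lambda)$, which is the stated formula. Continuity follows from (b). \done

\noindent{\bf Proof of Corollary \ref{cor1}:} Put $v_l=m\kappa_l/\sigma^2$, $w_l=v_l/(1+v_l)$ and $V=\diag(v_l)_{l\le D}$. By Riemann sums, $\df\sim\sum_{l\le D}w_l\sim M_rd$. The predictor $w\tilde\theta$ is linear given the design, so (\ref{lin}) bounds the rescaled $\MSE_{\rm lin}$ by $M_rd+o(d)$.

For the reverse bound, take $G$ Gaussian, so that the best predictor is linear, and reveal $\theta_{>D}$. By convexity, the remaining risk is
\[
E\,\tr(V^{-1}+\Gamma_m)^{-1}\ge\tr(V^{-1}+I)^{-1}=\sum_{l\le D}w_l .
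\]
The formula for $R_1$ now follows from Theorems \ref{thm1} and \ref{thm2}. The largest regret of the best linear predictor lies between $R_1(1,m)$ and $\MSE_{\rm lin}$, which are asymptotically equal. This proves the last assertion. \done

\noindent{\bf Proof of Theorem \ref{thm3}:} For the lower bound with $\lambda>0$, use Lemma \ref{lem5} and put $L=\tau\sM(v)d$. The rescaled $\MSE^*$ is $o(d)$ under $G^0$ and at least $L-o(d)$ under $G^1$. Let $\hat M'$ be the rescaled estimator clipped to $[0,L]$. Write $E_0$ and $E_1$ for the two marginal expectations. The two average absolute errors sum to at least
\[
E_0\hat M'+L-E_1\hat M'-o(d),
\]
which is $L-o(d)$ by Lemma \ref{lem5}(a). One of them is thus at least $L/2-o(d)$. Optimize over $(\tau,v)$, and pass to $\lambda=0$, as in the proof of Theorem \ref{thm1}.

For the upper bound with $\lambda>0$, use $\widehat{\MSE}-\rho_k(\lambda)\sigma^2d/(2m)$ and parts (a) and (c) of Theorem \ref{thm4}, proved next. For $\lambda=0$, the linear predictors in the proof of Theorem \ref{thm1} show that $0\le\MSE^*(G)\le\{\rho_k(0)+o(1)\}\sigma^2d/m$. The constant $\rho_k(0)\sigma^2d/(2m)$ then attains the bound. \done

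\noindent{\bf Proof of Theorem \ref{thm4}:} Part (a) is the upper bound in the proof of Theorem \ref{thm1}. For (b), take the rule with $h=\infty$ and rounded values of $\beta$, $\sigma$ and $w_l=m\kappa_l/(m\kappa_l+\sigma^2)$. Then apply (\ref{proj}), (\ref{lin}), Lemma \ref{lem1}(b), Lemma \ref{lem4} and Corollary \ref{cor1}.

For (c), Lemma \ref{lem4} shows that $\min_\Psi\CV-\min_{\Psi_0}\CV$ is within $C/H$, in mean absolute value, of
\[
\MSE(\hat A_{\rm cv})-\min_{\psi\in\Psi_0}\MSE(\hat A_\psi).
\]
Split the rescaled risk of a rule in $\Psi_0$ into variance and squared bias, given $\theta$ and the design. For every $b$, the variance term is $E\,\tr(\Gamma^{-1})1_{\cE}=D+o(d)$. When $b$ is the rounded value of $\beta$, the squared bias has mean $o(d)$ by Lemma \ref{lem1}(a). So the minimum over $\Psi_0$ equals $\sigma^2D/m+o(d/m)$.

It remains to replace $\sigma^2$ by $\hat\sigma^2$. The regression defining $\hat\sigma^2$ has rank $O(D+\sqrt m)$. By (\ref{tail}) and (A3), its mean square approximation error per visit is $O(m^{-c})$. Hence $E|\hat\sigma^2-\sigma^2|=O(m^{-c})$. Since $Dm^{-c}=o(d)$, part (c) follows. \done

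\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

Biroli, G., Bonnaire, T., de Bortoli, V. and M\'ezard, M. (2024). Dynamical regimes of diffusion models. \emph{Nature Communications} 15, 9957.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 1099--1135.

Chen, H. and Wang, Y. (2011). A penalized spline approach to functional mixed effects model analysis. \emph{Biometrics} 67, 861--870.

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Delaigle, A. and Meister, A. (2021). Nonparametric density estimation for intentionally corrupted functional data. \emph{Statistica Sinica} 31. arXiv:1912.07879.

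Gajardo, A., Dai, X. and M\"uller, H.-G. (2021). Predictive distributions and the transition from sparse to dense functional data. arXiv:2109.02236.

Guo, W. (2002). Functional mixed effects models. \emph{Biometrics} 58, 121--128.

Hall, P. and Maiti, T. (2006). Nonparametric estimation of mean-squared prediction error in nested-error regression models. \emph{Ann. Statist.} 34, 1733--1750.

Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39, 752--772.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 1647--1684.

Kackar, R. N. and Harville, D. A. (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. \emph{J. Amer. Statist. Assoc.} 79, 853--862.

Maiti, T., Safikhani, A. and Zhong, P.-S. (2018). Uncertainty estimation in functional linear models. arXiv:1801.09338.

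McCulloch, C. E. and Neuhaus, J. M. (2011). Prediction of random effects in linear and generalized linear models under model misspecification. \emph{Biometrics} 67, 270--279.

Merhav, N., Guo, D. and Shamai, S. (2010). Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. \emph{IEEE Trans. Inform. Theory} 56, 1400--1416.

Morris, J. S. and Carroll, R. J. (2006). Wavelet-based functional mixed models. \emph{J. Roy. Statist. Soc. B} 68, 179--199.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems Inform. Transmission} 16, 120--133.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. \emph{J. Amer. Statist. Assoc.} 85, 163--171.

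Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proc. Third Berkeley Symp.} 1, 157--163.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.} 48, 738--762.

Shannon, C. E. (1949). Communication in the presence of noise. \emph{Proc. IRE} 37, 10--21.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

Valiant, P. (2011). Testing symmetric properties of distributions. \emph{SIAM J. Comput.} 40, 1927--1968.

Verbeke, G. and Lesaffre, E. (1996). A linear mixed-effects model with heterogeneity in the random-effects population. \emph{J. Amer. Statist. Assoc.} 91, 217--221.

Wakayama, T. and Suzuki, T. (2025). In-context learning is provably Bayesian inference: a generalization theory for meta-learning. arXiv:2510.10981.

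Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 3702--3720.

Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} 100, 577--590.

\endgroup
\end{document}
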